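# Lower bounds on the number of conic constraints for convex envelopes of quadratic functions over polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex envelope of a quadratic function over a polytope can be described with one conic constraint for each maximal face on which the function is strictly convex. We ask how many of these constraints an exact description can save when auxiliary variables and linear inequalities are free. For a single bilinear term over an explicit polytope in $\mathbb{R}^4$, with $2s$ vertices and $s$ strictly convex edges, none can be saved: the minimum number of second-order cone constraints is exactly $s$. The same construction in $\mathbb{R}^{3k-2}$, $k\ge2$, needs exactly $\lceil s/(k-1)\rceil$ linear matrix inequalities of order at most $k$. For every $q$ we also construct quadratic functions over polytopes in $\mathbb{R}^{56q+100}$, with at most $t$ vertices, which need $\Omega(t^q)$ second-order cones. Thus, in large fixed dimension $n$ the worst case is $t^{\Theta(n)}$, and the same is true for matrix inequalities of any fixed order.

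KEYWORDS: convex envelopes, semidefinite programming, second-order cone programming, extended formulations, lower bounds.

## 1 Introduction

Let $f$ be a continuous function on a polytope $P\subset\mathbb{R}^n$. Its convex envelope is

$$conv_{f,P}(\mathbf{x})=\sup\{\ell(\mathbf{x})\ :\ \ell \text{ affine},\ \ell\le f \text{ on } P\},\qquad \mathbf{x}\in P.$$

The epigraph of the envelope,

$$E_{f,P}=\{(\mathbf{x},z)\ :\ \mathbf{x}\in P,\ z\ge conv_{f,P}(\mathbf{x})\},$$

is the convex hull of the epigraph of $f$ over $P$. For quadratic $f$, exact descriptions are known in several settings:

- *the plane*: the bilinear term is treated over rectangles in [14], over triangles in [1], and over polygons in [8, 13] (see also [10]);
- *polytopes with known vertex set*: Locatelli [12] computes the envelope with one copositivity constraint for each maximal face on which $f$ is strictly convex. If these faces have at most four vertices, the result is a semidefinite problem with one block of order at most four per face;
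- *quadratic equations over polytopes*: Santana and Dey [16] describe the convex hull with second-order cones, again through a decomposition into faces.

It is natural to ask whether so many nonlinear constraints are needed. Auxiliary variables might allow many faces to share one constraint, possibly at the price of additional linear inequalities, which solvers handle more easily. We show that in the worst case such sharing is very limited, even in fixed dimension and with no limit on the auxiliary variables or on the linear inequalities.

Our first example is

$$f(\mathbf{x})=(x_3-x_1)(x_3+x_1),\qquad P=\mathrm{conv}\{(i,i^2,0,0),\ (i,i^2,1,i)\ :\ i=1,\ldots,s\}. \tag{1}$$

Here Corollary 3.1 of [12] uses $s$ semidefinite blocks of order two. We prove that no exact formulation has fewer, even if second-order cones of arbitrary dimension are allowed in their place. A ten-dimensional version needs $\lceil s/3\rceil$ blocks of order at most four.

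In (1) the number of cones is linear in the number $t$ of vertices. Our second construction has strictly convex faces which share vertices, and it needs $\Omega(t^q)$ cones in dimension $O(q)$. Since a polytope in $\mathbb{R}^n$ has $O(t^{\lfloor n/2\rfloor})$ faces, this determines the worst-case exponent up to a constant factor for large $n$. Both results concern exact formulations whose cones are of bounded complexity, such as second-order cones or semidefinite blocks of bounded order. We prove no bound for blocks of unrestricted order.

The closest earlier work is that of Fawzi [7], who proved that the semidefinite cone of order three has no second-order cone lift, and its extensions by Averkov [2] and Saunderson [17]. From [17] we take the idea of measuring a cone by its chains of faces. These papers use neighborliness and combinatorial arguments to exclude lifts altogether. Their finite form (see [17, Lemma 4.4]) gives a bound which grows at most logarithmically, and it counts linear inequalities among the cones. The size bounds of [3, 11] concern polytopes, so they give no information when linear inequalities are free. We are not aware of an earlier polynomial lower bound on the number of nonlinear constraints in fixed dimension.

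Our proofs start from the factorization of a lift due to Gouveia, Parrilo and Thomas [9], and differentiate it twice at a generic point. Local expansions at generic points were used by Scheiderer [18] to exclude semidefinite lifts.

The paper is organized as follows. In Section 2 we define conic formulations and recall the face-by-face upper bound. In Section 3 we derive a necessary condition which all formulations with tame cones satisfy. We apply it to bilinear terms in Section 4 and to general quadratic functions in Section 5.

## 2 Conic formulations of convex envelopes

A *conic formulation* of a convex set $K\subset\mathbb{R}^{n+1}$ is a representation

$$K=\{(\mathbf{x},z)\ :\ \exists\,\mathbf{w}\ \text{ with }\ A_c(\mathbf{x},z,\mathbf{w})\in C_c,\ \ c=1,\ldots,m+m'\}, \tag{2}$$

where the maps $A_c$ are affine, $C_1,\ldots,C_m$ are closed convex cones, and $C_c=\mathbb{R}_+$ for $c>m$. We call $C_1,\ldots,C_m$ *the cones* of the formulation. Only $m$ is counted. The number $m'$, the dimension of $\mathbf{w}$ and the real coefficients are arbitrary. A formulation of $conv_{f,P}$ is a formulation of $E_{f,P}$.

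Some restriction on the cones is necessary, because the closed cone over $E_{f,P}$ is itself a single cone. We use two parameters:

- $ht(C)$, the largest number of strict inclusions in a chain of nonempty faces of $C$;
- $fd(C)$, the largest dimension of a face of $C$ other than $C$.

Let $\mathcal{S}_k$ be the space of symmetric matrices of order $k$, and $\mathcal{P}_k$ the semidefinite cone in it. Then $ht(\mathcal{P}_k)=k$ and $fd(\mathcal{P}_k)=k(k-1)/2$. A second-order cone of any dimension has $ht\le2$ and $fd\le1$. A three-dimensional cone, such as the exponential cone, has $ht\le3$ and $fd\le2$.

We call a set *tame* if it is definable, with real parameters, in the real field with exponentiation. Semialgebraic sets, the exponential cone and the power cones are tame, and so is every set defined from tame sets by a first-order formula. This structure is o-minimal [20]. Definable choice and $\mathcal{C}^2$ cell decomposition [6, Section 4] therefore give the following fact.

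**Selection property** *Let $H\subset\mathbb{R}^p$ be nonempty and open, and let $W\subset H\times\mathbb{R}^{p'}$ be a tame set which projects onto $H$. Then $W$ contains the graph of a $\mathcal{C}^2$ map defined on a nonempty open subset of $H$.*

We also use conic duality (see [5]) in the following form. Let $U=\{\mathbf{u}: A_c(\mathbf{u})\in C_c\ \forall c\}$ be nonempty. Let $C'_c$ be the smallest face of $C_c$ containing $A_c(U)$, and put

$$\mathcal{L}=\{\mathbf{u}\ :\ A_c(\mathbf{u})\in \mathrm{span}\,C'_c\ \ \forall c\}.$$

Each $A_c$ maps a relative interior point of $U$ into the relative interior of $C'_c$, so Slater's condition holds for the reduced system. Hence, if an affine function $\psi$ has a finite infimum $\psi^*$ on $U$, there exist multipliers $\boldsymbol{\mu}_c\in (C'_c)^*$ such that

$$\psi(\mathbf{u})-\psi^*=\sum_c\langle\boldsymbol{\mu}_c,A_c(\mathbf{u})\rangle\qquad\forall\ \mathbf{u}\in\mathcal{L}. \tag{3}$$

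Here the dual cone $(C'_c)^*$ is taken inside $\mathrm{span}\,C'_c$.

The problems in [12] are written as maximization problems,

$$conv_{f,P}(\mathbf{x})=\sup\{\ell_{\mathbf{u}}(\mathbf{x})\ :\ \mathbf{u}\in U\},$$

where the affine function $\ell_{\mathbf{u}}$ depends affinely on $\mathbf{u}$ and, after a change of variables, $U$ does not depend on $\mathbf{x}$. Our bounds for semidefinite and second-order cones also cover this format. Indeed, by (3), a pair $(\mathbf{x},z)$ with $\mathbf{x}\in P$ lies in $E_{f,P}$ if and only if

$$z-\ell_{\mathbf{u}}(\mathbf{x})-\sum_c\langle\boldsymbol{\mu}_c,A_c(\mathbf{u})\rangle$$

is a nonnegative constant on $\mathcal{L}$ for some $\boldsymbol{\mu}_c\in(C'_c)^*$. This is a formulation of type (2). Faces of semidefinite and second-order cones are self-dual in their spans, so neither the number nor the order of the blocks increases.

Now let $f$ be quadratic, and let $\mathcal{F}$ be the set of maximal faces of $P$ on which $f$ is strictly convex (this holds trivially on a vertex). The following upper bounds combine the reduction to $\mathcal{F}$ from [12] with the standard description of the convex hull of a union [5, 16]. We include the proof for completeness.

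**Proposition 2.1** *Let $s$ be the number of faces of positive dimension in $\mathcal{F}$. Then $conv_{f,P}$ has a formulation with $s$ second-order cones, and one with at most $ns$ semidefinite blocks of order two. If all these faces are edges, then for each $k\ge2$ it also has a formulation with $\lceil s/(k-1)\rceil$ semidefinite blocks of order at most $k$.*

**Proof.** Suppose that $\mathbf{x}$ is in the relative interior of a face on which $f$ is not strictly convex. Then $f$ is concave along some chord of this face through $\mathbf{x}$, with endpoints in smaller faces. By induction on the dimension, $E_{f,P}$ is the convex hull of the epigraphs of $f$ over the faces in $\mathcal{F}$.

Let the columns of $\mathbf{V}_F$ be the vertices of $F\in\mathcal{F}$. On the unit simplex we can write $f(\mathbf{V}_F\boldsymbol{\lambda})=\|\mathbf{B}_F\boldsymbol{\lambda}\|^2+\mathbf{g}_F^T\boldsymbol{\lambda}$, where $\mathbf{B}_F$ has $\dim F$ rows. Take variables $\boldsymbol{\lambda}_F\ge\mathbf{0}$ and $z_F\ge0$, and let $\tau_F$ be the sum of the entries of $\boldsymbol{\lambda}_F$. The convex hull is then described by

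$$\mathbf{x}=\sum_F\mathbf{V}_F\boldsymbol{\lambda}_F,\quad \sum_F\tau_F=1,\quad z\ge\sum_F(z_F+\mathbf{g}_F^T\boldsymbol{\lambda}_F),\quad \|\mathbf{B}_F\boldsymbol{\lambda}_F\|^2\le\tau_Fz_F\ \ \forall F.$$

The last constraint is void for a vertex. Otherwise it is a second-order cone constraint, which can be split into $\dim F$ blocks of order two.

For an edge, $\beta_F=\mathbf{B}_F\boldsymbol{\lambda}_F$ is a scalar. For a group of at most $k-1$ edges, replace the sum of their variables $z_F$ by one variable $z'$, and their constraints by

$$\begin{pmatrix}\mathrm{Diag}(\boldsymbol{\tau})&\boldsymbol{\beta}\\ \boldsymbol{\beta}^T&z'\end{pmatrix}\succeq\mathbf{O}.$$

By the Schur complement criterion, the described set is unchanged. □

## 3 A necessary condition for conic formulations

Let $K\subset\mathbb{R}^{n+1}$ be convex, let $H\subset\mathbb{R}^p$ be a nonempty open semialgebraic set, and let $I$ be a nonempty finite set. Suppose that for each $\mathbf{h}\in H$ we have an affine function $\ell_{\mathbf{h}}$ and points $\mathbf{x}_i(\mathbf{h})$, $i\in I$, which satisfy the following conditions.

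**Condition 1** the coefficients of $\ell_{\mathbf{h}}$ are rational functions of $\mathbf{h}$ without poles in $H$;

**Condition 2** $z\ge\ell_{\mathbf{h}}(\mathbf{x})$ for all $(\mathbf{x},z)\in K$;

**Condition 3** $(\mathbf{x}_i(\mathbf{h}),\ell_{\mathbf{h}}(\mathbf{x}_i(\mathbf{h})))\in K$ for all $i\in I$.

For $K=E_{f,P}$, Conditions 2 and 3 hold whenever $\ell_{\mathbf{h}}\le f$ on $P$, with equality at the points $\mathbf{x}_i(\mathbf{h})$.

If we keep a contact point fixed and move the hyperplane, the gap is nonnegative and vanishes at the initial position. Thus, there are matrices $\mathbf{Q}_i(\mathbf{h})\in\mathcal{P}_p$ such that

$$\ell_{\mathbf{h}}(\mathbf{x}_i(\mathbf{h}))-\ell_{\mathbf{h}+\boldsymbol{\eta}}(\mathbf{x}_i(\mathbf{h}))=\boldsymbol{\eta}^T\mathbf{Q}_i(\mathbf{h})\boldsymbol{\eta}+o(\|\boldsymbol{\eta}\|^2).$$

The next lemma shows that, at a suitable $\mathbf{h}$, the linear inequalities contribute nothing to these matrices, and each cone contributes through a single proper face.

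**Lemma 3.1** *Assume Conditions 1-3, and let $K$ have a formulation with tame cones $C_1,\ldots,C_m$. Then there exist $\mathbf{h}_0\in H$, a set $\Gamma\subseteq\{1,\ldots,m\}$ and, for each $c\in\Gamma$, a nonempty face $\Phi_c\ne C_c$ of $C_c$ and a linear map $T_c:\mathrm{span}\,\Phi_c\to\mathcal{S}_p$, such that*

$$T_c(\Phi_c)\subseteq\mathcal{P}_p\quad\forall\ c\in\Gamma,\qquad\quad \mathbf{Q}_i(\mathbf{h}_0)\in\sum_{c\in\Gamma}T_c(\Phi_c)\quad\forall\ i\in I.$$

**Proof.** Let $U$ be the set of triples $\mathbf{u}=(\mathbf{x},z,\mathbf{w})$ which are feasible in (2). By Conditions 2 and 3, the minimum of $z-\ell_{\mathbf{h}}(\mathbf{x})$ on $U$ is zero. By (3), for every $\mathbf{h}\in H$ there are $\boldsymbol{\mu}_c(\mathbf{h})\in(C'_c)^*$ with

$$z-\ell_{\mathbf{h}}(\mathbf{x})=\sum_{c=1}^{m+m'}\langle\boldsymbol{\mu}_c(\mathbf{h}),A_c(\mathbf{u})\rangle\qquad\forall\ \mathbf{u}\in\mathcal{L}. \tag{4}$$

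Each $C'_c=C_c\cap\mathrm{span}\,C'_c$ is tame, so the set of pairs $(\mathbf{h},\boldsymbol{\mu})$ with these properties is tame. By the selection property, we can take the multipliers to be $\mathcal{C}^2$ functions on a nonempty open set $H'\subseteq H$.

We treat the indices $c$ one after the other. If $\boldsymbol{\mu}_c$ is not identically zero on the current set $H'$, we shrink $H'$ to the subset where it is nonzero. In the end each $\boldsymbol{\mu}_c$ vanishes either everywhere or nowhere on $H'$. Let $\Gamma'$ be the set of indices of the second kind, and fix $\mathbf{h}_0\in H'$.

For $c\in\Gamma'$ define

$$\Phi_c=\{\mathbf{v}\in C'_c\ :\ \langle\boldsymbol{\mu}_c(\mathbf{h}_0),\mathbf{v}\rangle=0\},\qquad T_c(\mathbf{v})=\tfrac12\nabla^2_{\mathbf{h}}\langle\boldsymbol{\mu}_c(\mathbf{h}),\mathbf{v}\rangle\Big|_{\mathbf{h}=\mathbf{h}_0}.$$

Since $\boldsymbol{\mu}_c(\mathbf{h}_0)$ is a nonzero vector of $\mathrm{span}\,C'_c$, the set $\Phi_c$ is a proper face of $C'_c$, and hence of $C_c$. For $\mathbf{v}\in\Phi_c$, the function $\langle\boldsymbol{\mu}_c(\cdot),\mathbf{v}\rangle$ is nonnegative on $H'$ and vanishes at $\mathbf{h}_0$. Therefore $T_c(\mathbf{v})\in\mathcal{P}_p$.

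For $i\in I$, choose $\mathbf{u}_i\in U$ which projects to $(\mathbf{x}_i(\mathbf{h}_0),\ell_{\mathbf{h}_0}(\mathbf{x}_i(\mathbf{h}_0)))$, and substitute it in (4). At $\mathbf{h}=\mathbf{h}_0$ the left-hand side is zero and all terms on the right are nonnegative. Hence $A_c(\mathbf{u}_i)\in\Phi_c$ for all $c\in\Gamma'$. Differentiating (4) twice in $\mathbf{h}$, with $\mathbf{u}_i$ fixed, gives

$$\mathbf{Q}_i(\mathbf{h}_0)=\sum_{c\in\Gamma'}T_c(A_c(\mathbf{u}_i)).$$

For $c>m$, the proper face $\Phi_c$ of $\mathbb{R}_+$ is $\{0\}$, so the corresponding term vanishes. We can thus take $\Gamma=\Gamma'\cap\{1,\ldots,m\}$. □

## 4 Exact bounds for a bilinear term over polytopes

Fix $k\ge2$ and $s\ge1$. We denote the coordinates of $\mathbb{R}^{3k-2}$ by $(u_1,\ldots,u_{2k-2},y_0,\ldots,y_{k-1})$, and we set $u_0=1$. Let

$$\mathbf{p}(i,\sigma)=(i,i^2,\ldots,i^{2k-2},\ \sigma,\sigma i,\ldots,\sigma i^{k-1}),$$

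and define

$$P=\mathrm{conv}\{\mathbf{p}(i,0),\mathbf{p}(i,1)\ :\ i=1,\ldots,s\},\qquad f=y_0^2-u_1^2. \tag{5}$$

After a linear change of coordinates, $f$ is the product of two variables. For $k=2$ this is example (1).

The affine function $u_2-2iu_1+i^2$ takes the value $(j-i)^2$ at $\mathbf{p}(j,\sigma)$. Hence each segment $[\mathbf{p}(i,0),\mathbf{p}(i,1)]$ is an edge of $P$, and $f$ is strictly convex on it. Between two vertices with different indices, $y_0$ changes by at most one and $u_1$ by at least one, so $f$ is concave on the segment joining them. Thus $P$ has $2s$ vertices, and $\mathcal{F}$ consists of exactly these $s$ edges.

**Theorem 4.1** *Let $f$ and $P$ be as in (5). Every formulation of $conv_{f,P}$ whose cones are tame and satisfy $ht(C_c)\le k$ has at least $\lceil s/(k-1)\rceil$ cones. This number is attained with semidefinite blocks of order at most $k$.*

**Proof.** The last statement follows from Proposition 2.1. For the lower bound, let $\mathbf{a}_i=(1,i,\ldots,i^{k-1})^T$ and, for $\mathbf{h}=(h_0,\ldots,h_{k-1})^T$, let

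$$\ell_{\mathbf{h}}=2\sum_{j=0}^{k-1}h_jy_j-\sum_{j,l=0}^{k-1}h_jh_lu_{j+l}-u_2.$$

Every $\mathbf{x}\in P$ can be written as $\sum_i\lambda_i\mathbf{p}(i,\sigma_i)$, with $\boldsymbol{\lambda}$ in the unit simplex and $\sigma_i\in[0,1]$. Then

$$u_2-u_1^2=\sum_{i<j}\lambda_i\lambda_j(i-j)^2,\qquad \sum_i\lambda_i\sigma_i^2-y_0^2=\sum_{i<j}\lambda_i\lambda_j(\sigma_i-\sigma_j)^2,$$

and consequently

$$f(\mathbf{x})-\ell_{\mathbf{h}}(\mathbf{x})=\sum_i\lambda_i(\sigma_i-\mathbf{a}_i^T\mathbf{h})^2+\sum_{i<j}\lambda_i\lambda_j\left[(i-j)^2-(\sigma_i-\sigma_j)^2\right]\ge0. \tag{6}$$

The open set $H=\{\mathbf{h}: 0<\mathbf{a}_i^T\mathbf{h}<1\ \forall i\}$ contains $(1/2,0,\ldots,0)^T$. For $\mathbf{h}\in H$ put $\mathbf{x}_i(\mathbf{h})=\mathbf{p}(i,\mathbf{a}_i^T\mathbf{h})\in P$. By (6),

$$f(\mathbf{x}_i(\mathbf{h}))-\ell_{\mathbf{h}+\boldsymbol{\eta}}(\mathbf{x}_i(\mathbf{h}))=(\mathbf{a}_i^T\boldsymbol{\eta})^2.$$

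So Conditions 1-3 hold for $E_{f,P}$, and $\mathbf{Q}_i(\mathbf{h})=\mathbf{a}_i\mathbf{a}_i^T$ for all $\mathbf{h}\in H$.

We apply Lemma 3.1. In a decomposition of $\mathbf{a}_i\mathbf{a}_i^T$ into positive semidefinite matrices, every nonzero term is a positive multiple of $\mathbf{a}_i\mathbf{a}_i^T$. Therefore, the sets

$$I_c=\{i\ :\ \mathbf{a}_i\mathbf{a}_i^T\in T_c(\Phi_c)\},\qquad c\in\Gamma,$$

cover $\{1,\ldots,s\}$. It remains to prove that $|I_c|\le k-1$.

Suppose that $I_c$ contains distinct indices $i_1,\ldots,i_k$. For $l=0,\ldots,k$ let

$$\Phi^l=\{\mathbf{v}\in\Phi_c\ :\ \mathrm{range}\,T_c(\mathbf{v})\subseteq\mathrm{span}(\mathbf{a}_{i_1},\ldots,\mathbf{a}_{i_l})\}.$$

This is the preimage in $\Phi_c$ of a face of $\mathcal{P}_k$, and $T_c(\Phi_c)\subseteq\mathcal{P}_k$. Hence $\Phi^l$ is a nonempty face of $\Phi_c$, and so of $C_c$. The Vandermonde vectors $\mathbf{a}_{i_1},\ldots,\mathbf{a}_{i_k}$ are linearly independent, so a preimage of $\mathbf{a}_{i_l}\mathbf{a}_{i_l}^T$ lies in $\Phi^l\setminus\Phi^{l-1}$. We obtain

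$$\Phi^0\subsetneq\Phi^1\subsetneq\cdots\subsetneq\Phi^k\subsetneq C_c,$$

which contradicts $ht(C_c)\le k$. □

The cases $k=2$ and $k=4$ correspond to the smallest and the largest nonlinear blocks in Corollary 3.1 of [12].

**Corollary 4.1** *For example (1), the minimum number of second-order cones in a formulation of the convex envelope is $s$, and so is the minimum number of semidefinite blocks of order two. For (5) with $k=4$, which lies in $\mathbb{R}^{10}$, the minimum number of semidefinite blocks of order at most four is $\lceil s/3\rceil$.*

The proof of the lower bound applies to every convex set which contains $E_{f,P}$ and satisfies all the inequalities $z\ge\ell_{\mathbf{h}}(\mathbf{x})$, $\mathbf{h}\in\mathbb{R}^k$. The largest such set does not depend on $s$, and it is defined by one block of order $k+1$:

$$\begin{pmatrix}(u_{j+l})_{j,l=0}^{k-1}&\mathbf{y}\\ \mathbf{y}^T&z+u_2\end{pmatrix}\succeq\mathbf{O}.$$

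Thus this argument cannot be extended to $ht\le k+1$. Letting $s$ grow, we also recover, for tame cones, the result of [2, 7, 17] that $\mathcal{P}_{k+1}$ has no lift over finitely many cones with $ht\le k$.

## 5 Superlinear bounds for quadratic functions over polytopes

The edges in Section 4 are disjoint, so that construction cannot give a bound larger than the number of vertices. To go further, we encode each of many vectors $\mathbf{a}$ by a tuple of symbols from small alphabets, and we attach vertices to the symbols.

The difficulty is that one affine function must touch $f$ on all the resulting faces at the same time. This will be the case if all the encoded vectors have the same length. We find many such vectors by the pigeonhole argument of Behrend [4]. We then verify their length symbol by symbol through polynomial evaluation, as in Toom's multiplication method [19].

**Theorem 5.1** *Let $D$ and $q$ be positive integers and let $n\ge8(D+6)q+4(D+4)^2$. There exists $\kappa=\kappa(D,q)>0$ with the following property. For every sufficiently large $t$, there are a quadratic function $f$ and a polytope $P\subset\mathbb{R}^n$ with at most $t$ vertices such that every formulation of $conv_{f,P}$ whose cones are tame and satisfy $fd(C_c)\le D$ has at least $\kappa t^q$ cones.*

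**Proof.** Set

$$d=2D+8,\qquad g=2q,\qquad r=2g-1,$$

and let $L\ge(gd)^g$ be an integer.

*Step 1: vectors of equal length.* Consider the $L^{dg}$ polynomial maps $\mathbf{a}:\mathbb{R}\to\mathbb{R}^d$ of degree less than $g$ with coefficients in $\{0,\ldots,L-1\}^d$. The polynomial $\|\mathbf{a}(\xi)\|^2$ has $2g-1$ coefficients, and each of them takes at most $gdL^2$ values. Hence there are a polynomial $\rho$ and a set $\mathcal{A}$ of such maps with

$$\|\mathbf{a}(\xi)\|^2\equiv\rho(\xi)\quad\forall\ \mathbf{a}\in\mathcal{A},\qquad\quad |\mathcal{A}|\ge\frac{L^{dg}}{(gdL^2)^{2g-1}}\ge L^{(d-4)g}. \tag{7}$$

By uniqueness of base $L$ expansions, the vectors $\mathbf{a}(L)$, $\mathbf{a}\in\mathcal{A}$, are distinct points of the grid $\{0,\ldots,L^g-1\}^d$. Since $|\mathcal{A}|>1$, their common squared length $\rho(L)$ is positive.

For $j=1,\ldots,r$ let $S_j=\{\mathbf{a}(j):\mathbf{a}\in\mathcal{A}\}$. The entries of $\mathbf{a}(j)$ are nonnegative integers smaller than $r^gL$, so $|S_j|\le(r^gL)^d$.

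We call a tuple $(\mathbf{b}_1,\ldots,\mathbf{b}_r)\in S_1\times\cdots\times S_r$ *consistent* if $\mathbf{b}_j=\mathbf{a}(j)$ for all $j$, where $\mathbf{a}$ is some real polynomial map of degree less than $g$, not necessarily in $\mathcal{A}$. In this case $\|\mathbf{a}(\xi)\|^2$ and $\rho(\xi)$ have degree at most $2g-2$ and agree at $2g-1$ points, so they are equal. Let $\theta_1,\ldots,\theta_r$ be the values at $L$ of the Lagrange basis polynomials with nodes $1,\ldots,r$. Then $\sum_j\theta_j\mathbf{b}_j=\mathbf{a}(L)$, and this vector has squared length $\rho(L)$.

Let $\mathbf{G}=\boldsymbol{\theta}\boldsymbol{\theta}^T+\varepsilon\mathbf{I}$, where $\varepsilon>0$ is chosen below. Every consistent tuple satisfies

$$\sum_{j,l}G_{jl}\,\mathbf{b}_j^T\mathbf{b}_l=\gamma,\qquad\text{where }\ \gamma=\rho(L)+\varepsilon\sum_j\rho(j). \tag{8}$$

Consistency means membership in a linear subspace of $(\mathbb{R}^d)^r$, and there are finitely many tuples. So we can choose linear functionals $\varphi_1,\ldots,\varphi_r$ on $\mathbb{R}^d$ such that a tuple in $S_1\times\cdots\times S_r$ is consistent if and only if $\sum_j\varphi_j(\mathbf{b}_j)=0$.

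*Step 2: the choice of $\varepsilon$.* Put $\mathbf{N}_{\mathbf{a}}=\mathbf{a}(L)\mathbf{a}(L)^T/\rho(L)$. If $D+1$ of the vectors $\mathbf{a}(L)$ are linearly independent, then so are the corresponding matrices $\mathbf{N}_{\mathbf{a}}$. Since $\mathcal{A}$ is finite, there is $\delta>0$ such that every such family of $D+1$ matrices remains independent when each member is moved by at most $\delta$ in the Frobenius norm. We fix $\varepsilon>0$ with

$$\varepsilon\sum_j\rho(j)\le\tfrac12\delta^2\rho(L). \tag{9}$$

*Step 3: the polytope.* We use the coordinates

$$u_{j0},u_{j1},u_{j2}\in\mathbb{R},\quad \mathbf{y}_j\in\mathbb{R}^{d+1}\quad(j=1,\ldots,r),\qquad \mathbf{Z}\in\mathbb{R}^{(d+1)\times d},\qquad\omega\in\mathbb{R}.$$

Their number is $r(d+4)+d(d+1)+1=4q(d+4)+d^2-3\le n$. The remaining coordinates of $\mathbb{R}^n$ are set to zero.

Let $\Delta\subset\mathbb{R}^{d+1}$ be a simplex which contains the ball centered at the origin with radius $\max_{\mathbf{a}\in\mathcal{A},\,j}\|\sum_lG_{jl}\mathbf{a}(l)\|$. Label the elements $\mathbf{b}$ of each $S_j$ by distinct integers $\iota_j(\mathbf{b})$. For $\mathbf{b}\in S_j$ and $\boldsymbol{\sigma}\in\Delta$, let $\mathbf{p}(j,\mathbf{b},\boldsymbol{\sigma})$ be the point with

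$$u_{j0}=1,\quad u_{j1}=\iota_j(\mathbf{b}),\quad u_{j2}=\iota_j(\mathbf{b})^2,\quad\mathbf{y}_j=\boldsymbol{\sigma},\quad\mathbf{Z}=\boldsymbol{\sigma}\mathbf{b}^T,\quad\omega=\varphi_j(\mathbf{b}),$$

and with all other coordinates zero. Define

$$P=r\cdot\mathrm{conv}\{\mathbf{p}(j,\mathbf{b},\boldsymbol{\sigma})\ :\ 1\le j\le r,\ \mathbf{b}\in S_j,\ \boldsymbol{\sigma}\in\Delta\}.$$

Since $\mathbf{p}$ is affine in $\boldsymbol{\sigma}$, this is a polytope with at most $\kappa_0L^d$ vertices, where $\kappa_0=(d+2)r^{gd+1}$. Its points are exactly those of the form

$$\mathbf{x}=\sum_{j,\mathbf{b}}\lambda_{j\mathbf{b}}\,\mathbf{p}(j,\mathbf{b},\boldsymbol{\sigma}_{j\mathbf{b}}),\qquad\lambda_{j\mathbf{b}}\ge0,\quad\sum_{j,\mathbf{b}}\lambda_{j\mathbf{b}}=r,\quad\boldsymbol{\sigma}_{j\mathbf{b}}\in\Delta. \tag{10}$$

*Step 4: the function.* Consider the quadratic penalty

$$\pi(\mathbf{x})=\omega^2+\sum_j(u_{j0}-1)^2+\sum_j(u_{j0}u_{j2}-u_{j1}^2).$$

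At a point (10), its value depends only on the weights $\boldsymbol{\lambda}$. Moreover, summing over unordered pairs of distinct elements of $S_j$,

$$u_{j0}u_{j2}-u_{j1}^2=\sum_{\{\mathbf{b},\mathbf{b}'\}}\lambda_{j\mathbf{b}}\lambda_{j\mathbf{b}'}(\iota_j(\mathbf{b})-\iota_j(\mathbf{b}'))^2\ \ge\sum_{\{\mathbf{b},\mathbf{b}'\}}\lambda_{j\mathbf{b}}\lambda_{j\mathbf{b}'}. \tag{11}$$

Hence $\pi\ge0$ on $P$. It vanishes exactly when $\boldsymbol{\lambda}$ gives weight one to each entry of a consistent tuple and weight zero to all other symbols.

Let

$$\nu(\boldsymbol{\lambda})=\min\Big\{\sum_j\sum_{\mathbf{b}\ne\mathbf{b}_j}\lambda_{j\mathbf{b}}\ :\ (\mathbf{b}_1,\ldots,\mathbf{b}_r)\text{ consistent}\Big\}.$$

We claim that $\nu\le M_1\pi$ for some constant $M_1$. If some consistent tuple has $\lambda_{j\mathbf{b}_j}>1/2$ for all $j$, then (11) gives $\nu\le2\pi$. The remaining weight vectors form a compact set on which $\pi$ is positive, while $\nu\le r$. This proves the claim.

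Let $M_2$ be the maximum of $\|\boldsymbol{\sigma}\|\,\|\mathbf{b}-\mathbf{b}'\|$ over $\boldsymbol{\sigma}\in\Delta$, $\mathbf{b},\mathbf{b}'\in S_j$ and all $j$. We define

$$f(\mathbf{x})=\sum_{j,l}(\mathbf{G}^{-1})_{jl}\,\mathbf{y}_j^T\mathbf{y}_l+2M_1M_2\,\pi(\mathbf{x}).$$

*Step 5: underestimators and contact points.* For $\mathbf{X}\in\mathbb{R}^{(d+1)\times d}$ with $\mathbf{X}^T\mathbf{X}=\mathbf{I}$, let

$$\ell_{\mathbf{X}}(\mathbf{x})=2\langle\mathbf{X},\mathbf{Z}\rangle-\gamma.$$

Take a point (10) and a consistent tuple $(\mathbf{b}_j)$ which attains $\nu(\boldsymbol{\lambda})$. Then

$$\langle\mathbf{X},\mathbf{Z}\rangle=\sum_{j,\mathbf{b}}\lambda_{j\mathbf{b}}\,\boldsymbol{\sigma}_{j\mathbf{b}}^T\mathbf{X}\mathbf{b}\ \le\ \sum_j\mathbf{y}_j^T\mathbf{X}\mathbf{b}_j+M_2\,\nu(\boldsymbol{\lambda}).$$

Put $\bar{\mathbf{y}}_j=\sum_lG_{jl}\mathbf{X}\mathbf{b}_l$. Using $\nu\le M_1\pi$, and then (8) together with $\mathbf{X}^T\mathbf{X}=\mathbf{I}$, we get

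$$\begin{aligned} f(\mathbf{x})-\ell_{\mathbf{X}}(\mathbf{x})&\ge\sum_{j,l}(\mathbf{G}^{-1})_{jl}\,\mathbf{y}_j^T\mathbf{y}_l-2\sum_j\mathbf{y}_j^T\mathbf{X}\mathbf{b}_j+\gamma\\ &=\sum_{j,l}(\mathbf{G}^{-1})_{jl}(\mathbf{y}_j-\bar{\mathbf{y}}_j)^T(\mathbf{y}_l-\bar{\mathbf{y}}_l)\ \ge\ 0.\end{aligned} \tag{12}$$

For $\mathbf{a}\in\mathcal{A}$ let

$$\mathbf{x}_{\mathbf{a}}(\mathbf{X})=\sum_j\mathbf{p}\Big(j,\ \mathbf{a}(j),\ \mathbf{X}\sum_lG_{jl}\mathbf{a}(l)\Big).$$

This point belongs to $P$ by the choice of $\Delta$. There $\pi=\nu=0$, so the first inequality in (12) is an equality for every member of our family of underestimators. Thus, for any $\mathbf{X}'$ with orthonormal columns,

$$f(\mathbf{x}_{\mathbf{a}}(\mathbf{X}))-\ell_{\mathbf{X}'}(\mathbf{x}_{\mathbf{a}}(\mathbf{X}))=\|(\mathbf{X}'-\mathbf{X})\mathbf{a}(L)\|^2+\varepsilon\sum_j\|(\mathbf{X}'-\mathbf{X})\mathbf{a}(j)\|^2. \tag{13}$$

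In particular, $\ell_{\mathbf{X}}$ touches $f$ at all the points $\mathbf{x}_{\mathbf{a}}(\mathbf{X})$.

*Step 6: applying the lemma.* Let $H$ be the space of skew-symmetric matrices of order $d+1$. For $\mathbf{h}\in H$, the matrix $\mathbf{R}(\mathbf{h})=(\mathbf{I}-\mathbf{h})^{-1}(\mathbf{I}+\mathbf{h})$ is orthogonal. Let $\mathbf{X}(\mathbf{h})$ consist of its first $d$ columns. By (12) and (13), the functions $\ell_{\mathbf{X}(\mathbf{h})}$ and the points $\mathbf{x}_{\mathbf{a}}(\mathbf{X}(\mathbf{h}))$ satisfy Conditions 1-3 for $E_{f,P}$, with $I=\mathcal{A}$.

Take a formulation with $m$ tame cones such that $fd(C_c)\le D$, and let $\mathbf{h}_0,\Gamma,\Phi_c,T_c$ be given by Lemma 3.1. The derivative $\dot{\mathbf{R}}(\boldsymbol{\eta})$ of $\mathbf{R}$ at $\mathbf{h}_0$ in the direction $\boldsymbol{\eta}$ satisfies

$$\mathbf{R}(\mathbf{h}_0)^T\dot{\mathbf{R}}(\boldsymbol{\eta})=2(\mathbf{I}+\mathbf{h}_0)^{-1}\boldsymbol{\eta}\,(\mathbf{I}-\mathbf{h}_0)^{-1},$$

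and the right-hand side is a linear bijection of $H$. Identify $\mathbb{R}^d$ with $\mathbb{R}^d\times\{0\}$, and let $\mathbf{e}$ be the last unit vector of $\mathbb{R}^{d+1}$. There is then a linear map $\boldsymbol{\zeta}\mapsto\boldsymbol{\eta}(\boldsymbol{\zeta})$ from $\mathbb{R}^d$ to $H$ such that

$$\mathbf{R}(\mathbf{h}_0)^T\dot{\mathbf{R}}(\boldsymbol{\eta}(\boldsymbol{\zeta}))=\mathbf{e}\boldsymbol{\zeta}^T-\boldsymbol{\zeta}\mathbf{e}^T.$$

It follows that $\|\dot{\mathbf{R}}(\boldsymbol{\eta}(\boldsymbol{\zeta}))\mathbf{b}\|^2=(\boldsymbol{\zeta}^T\mathbf{b})^2$ for all $\mathbf{b}\in\mathbb{R}^d$. By (13), the quadratic form $\mathbf{Q}_{\mathbf{a}}(\mathbf{h}_0)$, composed with $\boldsymbol{\eta}(\cdot)$, has the matrix

$$\mathbf{Y}_{\mathbf{a}}=\mathbf{a}(L)\mathbf{a}(L)^T+\varepsilon\sum_j\mathbf{a}(j)\mathbf{a}(j)^T.$$

Composing the forms in the image of $T_c$ with the same map gives a subspace $W_c\subseteq\mathcal{S}_d$, with $\dim W_c\le\dim\Phi_c\le D$. Lemma 3.1 now yields

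$$\mathbf{Y}_{\mathbf{a}}=\sum_{c\in\Gamma}\mathbf{Y}_{\mathbf{a},c},\qquad\mathbf{Y}_{\mathbf{a},c}\in W_c\cap\mathcal{P}_d. \tag{14}$$

*Step 7: counting.* The matrix $\mathbf{I}-\mathbf{N}_{\mathbf{a}}$ is the orthogonal projector onto $\mathbf{a}(L)^\perp$. By (9),

$$\langle\mathbf{I}-\mathbf{N}_{\mathbf{a}},\mathbf{Y}_{\mathbf{a}}\rangle\le\varepsilon\sum_j\rho(j)\le\tfrac12\delta^2\,\mathrm{tr}\,\mathbf{Y}_{\mathbf{a}}.$$

Hence some nonzero term of (14) satisfies $\langle\mathbf{I}-\mathbf{N}_{\mathbf{a}},\mathbf{Y}_{\mathbf{a},c}\rangle\le\frac12\delta^2\,\mathrm{tr}\,\mathbf{Y}_{\mathbf{a},c}$. We assign $\mathbf{a}$ to one such index $c$, and let $\hat{\mathbf{Y}}_{\mathbf{a}}\in W_c$ be that term divided by its trace. Then $\|\hat{\mathbf{Y}}_{\mathbf{a}}\|_F\le1$ and $\langle\mathbf{N}_{\mathbf{a}},\hat{\mathbf{Y}}_{\mathbf{a}}\rangle\ge1-\delta^2/2$, so that

$$\|\hat{\mathbf{Y}}_{\mathbf{a}}-\mathbf{N}_{\mathbf{a}}\|_F^2\le2-2(1-\delta^2/2)=\delta^2.$$

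If $D+1$ maps assigned to $c$ had linearly independent values $\mathbf{a}(L)$, then by Step 2 the space $W_c$ would contain $D+1$ independent matrices. So the values assigned to $c$ lie in a subspace of dimension at most $D$. The projection onto some $D$ coordinates is injective on this subspace, which therefore contains at most $L^{gD}$ points of the grid $\{0,\ldots,L^g-1\}^d$. By (7),

$$m\ \ge\ \frac{|\mathcal{A}|}{L^{gD}}\ \ge\ L^{(d-4-D)g}=L^{dq}.$$

For large $t$, take $L=\lfloor(t/\kappa_0)^{1/d}\rfloor$. Then $P$ has at most $t$ vertices, and $m\ge\kappa t^q$ with $\kappa=(2^d\kappa_0)^{-q}$. □

By the upper bound theorem [15], for fixed $n$ a polytope in $\mathbb{R}^n$ with at most $t$ vertices has $O(t^{\lfloor n/2\rfloor})$ faces. Combining this with Proposition 2.1, and with Theorem 5.1 for $D=1$ and $D=k(k-1)/2$, we obtain the following.

**Corollary 5.1** *Fix $n\ge156$. Over all quadratic functions and all polytopes in $\mathbb{R}^n$ with at most $t$ vertices, the worst-case number of second-order cones needed in a formulation of the convex envelope is*

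$$\Omega\big(t^{\lfloor(n-100)/56\rfloor}\big)\qquad\text{and}\qquad O\big(t^{\lfloor n/2\rfloor}\big).$$

*For semidefinite blocks of order at most $k$, where $k\ge2$, the same upper bound holds. In this case the worst-case number is $\Omega(t^{c_kn})$ for each sufficiently large fixed $n$, where $c_k>0$ depends only on $k$.*

## 6 Conclusions and future research

We have shown that the face-by-face description of the convex envelope of a quadratic function cannot, in general, be compressed much when the cones have bounded complexity. For a bilinear term in dimension four, the number of blocks used in [12] is exactly the minimum among second-order cone formulations. For general quadratic functions in large fixed dimension $n$, the worst-case number of second-order cones, or of semidefinite blocks of fixed order, is $t^{\Theta(n)}$. Neither bound can be lowered by adding variables or linear inequalities.

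Our instances are special, since a whole family of hyperplanes touches many faces at once, and we make no claim about generic data. The constant in the exponent of Corollary 5.1 remains to be determined. The main question left open concerns blocks of unrestricted order: in fixed dimension, and with free linear inequalities, must the total order of the semidefinite blocks be unbounded as $t$ grows?
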